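# Stretched Exponential Feasibility on Equidistant Grids for Regular Mixed-Integer Optimal Control Problems with Generic Analytic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** Sager, Bock and Reinelt showed that binary controls approach the optimal value of a convexified and relaxed control problem, if the constraints may be violated by a small tolerance. On a grid of $N$ cells, published rounding methods guarantee a tolerance of order $1/N$. We reduce it to $\exp(-N^\mu)$, for some $\mu>0$, on all sufficiently fine equidistant grids. We assume real analytic dynamics, a fixed initial state, Robinson's constraint qualification at the relaxed solution, and one of four conditions on the modes. These conditions cover generic nonlinear systems, switched linear systems whose Lie algebra contains $\mathfrak{sl}(n)$ (with $n\ge2$ and nonzero initial state), and linear systems with an invertible system matrix. The binary control satisfies path and terminal inequalities exactly and terminal equations up to $\exp(-N^\mu)$. Its objective value is within $O(N^{-\gamma})$ of the relaxed one for some $\gamma>0$. If the dynamics are generic and the relaxed solution starts with a binary arc, every $\gamma<1$ is possible, with $\mu$ depending on $\gamma$. The result is an existence theorem, not an efficient algorithm.

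**Keywords** Optimal control · Mixed-integer programming · Terminal constraints · Lie brackets

**Mathematics Subject Classification (2020)** 49M25 · 90C11 · 93B03

## 1 Introduction

Imagine a train whose driver may accelerate, coast or brake, but may change her choice only at the ticks of a clock. The train should come to rest at a mark on the platform and use almost the least possible energy. If the ride lasts $N$ ticks, *how close to the mark can it stop?* One tick changes the final state by about $1/N$, which suggests an accuracy of that order. There are exponentially many ways to drive, however, so much more might be possible.

This is a mixed-integer optimal control problem (MIOCP) with terminal constraints. Sager, Bock and Reinelt [20] convexify such problems with respect to the binary controls and then relax them. Their Theorems 8 and 9 show that binary controls come within any $\varepsilon>0$ of the relaxed optimal value $\Phi^{\rm RC}$. Their Section 3.3 extends this to constrained problems, at the price of a tolerance in every constraint.

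Sager, Bock and Diehl [18] made the result quantitative. On a grid of width $h$, sum up rounding gives errors $O(h)$ in the states, the objective and the constraints. Later work treats optimal rounding [21], tight constants and vanishing constraints [12, 15], and partial differential equations [11, 13]. These estimates rest on the integrated difference between the binary and the relaxed control. That difference is in general not $o(h)$, so this route ends at first order.

Terminal constraints can be met exactly under a regularity condition if the switching times are free [22], or if the grid is fixed and the control set is convex [4]. Example 7 of [4] shows that this fails for binary controls on a fixed grid. For finite control sets and a fixed sampling time, [2, 5] study whether the reachable set is a lattice or dense. High accuracy from binary decisions is known in two linear settings, namely sigma-delta modulation [6, 10] and random subset sums [14].

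The result closest in spirit to ours is the Solovay–Kitaev theorem, see [7], and its version without inverses [3]. It approximates elements of $SU(n)$ with stretched exponential accuracy by words in fixed generators. In an MIOCP the generators are nonlinear flows that tend to the identity as $N\to\infty$. They cannot be run backwards, and the total time is fixed.

We prove, for analytic systems under a constraint qualification and Assumption 4 below, that every fine equidistant grid carries a binary control $w$ with
$$\Phi(w)\le\Phi^{\rm RC}+Ch^\gamma,\qquad |r(x(T))|\le\exp(-N^\mu).$$
Here $r$ is the terminal equality constraint, and all inequalities hold exactly (Theorem 10). The gain is in feasibility. The exponent $\gamma$ is smaller than the exponent one of [18], but it can be taken arbitrarily close to one for generic dynamics and an initial binary arc.

The proof adapts several classical ideas:

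- Squaring small displacements by commutators is the idea of Solovay and Kitaev. Commutator estimates for analytic maps were used by Ghys [9].
- We remove backward steps by a volume version of the argument that slow growth produces Følner sets [8].
- For linear systems we combine Banaszczyk's transference lemma [1] with the pigeonhole method of Thue and Pisot [16] and with Prouhet–Tarry–Escott polynomials.

## 2 Problem formulation

As in [20], we enumerate the binary assignments as modes $i=1,\dots,m$ and fix the continuous controls and the parameters. We assume that this leaves real analytic vector fields $f_1,\dots,f_m$ on an open subset of $\mathbb R^n$. Section 4 comments on several model stages.

A *relaxed control* is a measurable function $\alpha$ from $[0,T]$ to the unit simplex of $\mathbb R^m$. Problem (RC) is
$$\min_\alpha\ \Phi(\alpha)=E(x(T))+\int_0^T\sum_i\alpha_i(t)L_i(x(t))\,dt \tag{1a}$$
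subject to
$$\dot x=\sum_i\alpha_i(t)f_i(x),\qquad x(0)=x_0, \tag{1b}$$
$$c_l(x(t))\ge0,\qquad t\in\Theta_l,\quad l=1,\dots,n_c, \tag{1c}$$
$$r(x(T))=0\in\mathbb R^d. \tag{1d}$$
The sets $\Theta_l\subset[0,T]$ are compact, so (1c) includes path and point constraints. The functions $E,L_i,c_l,r$ are $C^2$, and $d\ge1$. We write $x[\alpha]$ for the solution of (1b), and
$$\|\alpha-\beta\|_*=\max_{i,t}\Big|\int_0^t(\alpha_i-\beta_i)\Big|.$$

**Definition 1 (Grid controls)** Let $h=T/N$. A *grid control* is a relaxed control that equals a vertex of the simplex on each cell $[kh,(k+1)h)$.

Throughout, $\alpha^*$ is feasible for (RC) and $x^*=x[\alpha^*]$. For a relaxed control $\alpha$, let $y_\alpha$ solve
$$\dot y=\sum_i\alpha_i^*Df_i(x^*)y+\sum_i(\alpha_i-\alpha_i^*)f_i(x^*),\qquad y(0)=0 .$$
Let $\Psi$ be the transition matrix of the homogeneous equation, and put $\Lambda=Dr(x^*(T))\Psi(T,0)$.

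**Definition 2 (Regularity)** The control $\alpha^*$ is *regular* if $0$ is an interior point of the set of all $Dr(x^*(T))y_\alpha(T)$, and some relaxed control $\bar\alpha$ satisfies
$$Dr(x^*(T))y_{\bar\alpha}(T)=0,\qquad c_l(x^*(t))+Dc_l(x^*(t))y_{\bar\alpha}(t)>0\quad\text{for all } l \text{ and } t\in\Theta_l.$$

This is Robinson's constraint qualification [17], and we assume it from now on. It implies that $\Lambda$ is onto.

Only a neighborhood of $x^*$ matters. Outside it we cut the fields off smoothly, so that their derivatives are bounded. Constants $C$, and those in $O(\cdot)$, do not depend on $N$, which is always taken large.

## 3 Attaining the lower bound on a grid

### 3.1 Conditions on the modes

Write $[X,Y]=DY\,X-DX\,Y=\operatorname{ad}_XY$. Let $\mathfrak g$ be the Lie algebra generated by the $f_i$. Let $\mathfrak g_s$ be the span of the brackets of length at most $s$, where the $f_i$ have length one. For a space $\mathcal Y$ of vector fields, $\mathcal Y(x_0)$ denotes the space of their values at $x_0$.

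**Definition 3 (Curved spaces)** A linear space $\mathcal Y$ of analytic vector fields is *curved* if there is a unit vector $v$ for which
$$W=\{D^2Y(x_0)(v,v):\ Y\in\mathcal Y,\ Y(x_0)=0,\ DY(x_0)=0\}$$
satisfies $v\in W\subset\mathcal Y(x_0)$ and $\Lambda W=\mathbb R^d$.

For example, $\mathcal Y$ is curved if it realizes every second order Taylor polynomial at $x_0$.

**Assumption 4** One of the following holds. Each case fixes an exponent $\gamma$.

- **(i)** $\mathfrak g_s$ is curved for some $s$. Put $\gamma=1/(5s)$.
- **(ii)** $\alpha_1^*=1$ on an initial interval, and $\operatorname{span}\{\operatorname{ad}_{f_1}^lf_i:\ l\ge j,\ 1\le i\le m\}$ is curved for some $j\ge7$. Put $\gamma=1-6/j$.
- **(iii)** $\mathfrak g=\mathfrak g_s$ for some $s$, and $\mathfrak g$ has an ideal $\mathfrak p=[\mathfrak p,\mathfrak p]$ with $\Lambda\mathfrak p(x_0)=\mathbb R^d$. Put $\gamma=1/(5s)$.
- **(iv)** $f_i(x)=Ax+b_i$ with $A$ invertible. Put $\gamma=1/(300n)$.

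The bracket conditions in (i) and (ii) are generic, see Proposition 11. Case (iii) applies to $f_i(x)=A_ix$ if $n\ge2$, $x_0\ne0$, and the Lie algebra of the $A_i$ contains $\mathfrak{sl}(n)$.

### 3.2 Rounding

The first lemma is essentially contained in [18].

**Lemma 5 (Stability and sum up rounding)** *Consider solutions of the differential equation on $[t,T]$ with controls $\alpha,\beta$ and initial values $x,x'$. They differ by at most $C(|x-x'|+\|\alpha-\beta\|_*)$, and so do their derivatives with respect to the initial value. Also $|\Phi(\alpha)-\Phi(\beta)|\le C\|\alpha-\beta\|_*$.*

*If $\beta$ is a grid control up to a grid point $\tau\ge0$, there is a grid control $w$ with $w=\beta$ on $[0,\tau)$ and $\|w-\beta\|_*\le mh$.*

**Proof.** For Lipschitz $\varphi$, integration by parts bounds $\int(\alpha_i-\beta_i)\varphi$ over any interval by $C\|\alpha-\beta\|_*$. Apply this and Gronwall's inequality to the system augmented by its variational equation and its running cost.

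For the second part, go through the cells after $\tau$. Add the integral of $\beta$ over the current cell to the accumulated vector $\int(\beta-w)$. The components then sum to $h$. Give the cell to a mode with the largest component, which is positive. At the grid points all components thus stay above $-h$ and sum to zero, so they are at most $(m-1)h$. Within a cell they change by at most $h$. ∎

We will use a short initial window for fine corrections. The next lemma compensates for whatever is placed there. A control on $[0,\tau)$ is called *$\delta$-close* if its distance from $\alpha^*$ in $\|\cdot\|_*$, taken over $[0,\tau]$, is at most $\delta$.

**Lemma 6 (Completion of a window)** *There are $\delta_0,C_0,C>0$ with the following property. Let $h\le\delta\le\delta_0$, and let $\tau\le\delta_0$ be a grid point. Every $\delta$-close grid control on $[0,\tau)$ extends to a grid control $w$ with $|r(x[w](T))|\le C_0h$. Moreover, every grid control $w'$ that is $\delta$-close on $[0,\tau)$ and equals $w$ afterwards satisfies (1c) and $\|w'-\alpha^*\|_*\le C\delta$.*

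**Proof.** The map $\alpha\mapsto y_\alpha$ is affine. Mix $\bar\alpha$, with small weights, with $2d$ controls whose linearized residuals point along the positive and negative coordinate axes. This gives $\kappa>0$ and a continuous family $\alpha^\zeta$, indexed by the unit ball of $\mathbb R^d$, whose linearized states $y^\zeta$ satisfy
$$Dr\,y^\zeta(T)=\kappa\zeta,\qquad c_l+Dc_l\,y^\zeta\ge2\kappa\ \text{ on }\Theta_l .$$
Here $Dr$, $c_l$ and $Dc_l$ are evaluated along $x^*$. Replace $\alpha^\zeta$ by $\alpha^*$ on $[0,\tau)$. This changes $y^\zeta$ by $O(\tau)$, so for small $\delta_0$ we retain
$$|Dr\,y^\zeta(T)-\kappa\zeta|\le\kappa/2,\qquad c_l+Dc_l\,y^\zeta\ge\kappa .$$

Let $\lambda=M\delta$. Let $\beta^\zeta$ be the given grid control on $[0,\tau)$, followed by $\alpha^*+\lambda(\alpha^\zeta-\alpha^*)$. By Lemma 5 and Taylor expansion in $\lambda$, every relaxed control $\beta$ with $\|\beta-\beta^\zeta\|_*\le(m+2)\delta$ satisfies
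$$x[\beta]=x^*+\lambda y^\zeta+\lambda\,O(M\delta+1/M).$$
Choose $M$ large and then $\delta_0$ small. All these $\beta$ then satisfy
$$c_l(x[\beta](t))\ge(1-\lambda)c_l(x^*(t))+\lambda\kappa/2>0,\qquad t\in\Theta_l.$$
Furthermore $r(x[\beta^\zeta](T))=\lambda\kappa(\zeta-F(\zeta))$ with a continuous map $F$ and $|F|\le1$. Brouwer's theorem gives a $\zeta$ with zero residual. Round this $\beta^\zeta$ by Lemma 5 to obtain $w$. The claims on $w'$ follow from $\|w'-\beta^\zeta\|_*\le2\delta+mh$. ∎

### 3.3 Small displacements

We write $\exp(X)$ for the time-one flow of $X$. The window will be filled with *letters* $g_1,\dots,g_m$ of a common duration $H$. In cases (i), (iii) and (iv), $H=h$ and $g_i=\exp(hf_i)$. In case (ii),
$$H=h\lceil h^{6/j-1}\rceil,\qquad g_i=\exp((H-h)f_1)\circ\exp(hf_i),$$
so that a letter leaves mode 1 on at most one cell.

A *word* is a composition of letters and their inverses. Its *duration* is $H$ times its length. It is *forward* if it contains no inverses, and *balanced* if exactly half of its entries are inverses. Only forward words correspond to controls, but in this subsection we allow all words.

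Words of small duration are holomorphic and injective on a fixed complex ball around $x_0$. We write $\hat g=g-\mathrm{id}$ for the displacement, and $\|\cdot\|_\rho$ for the supremum norm on the complex ball of radius $\rho$ around $x_0$. The commutator $\{g,g'\}=g'^{-1}g^{-1}g'g$ is always balanced. The standard estimates for it are in Lemma 13 of the appendix.

In cases (i) and (iii), put
$$\mathcal Y=\mathfrak g_s,\qquad\sigma=h^{1/4},\qquad\nu=1/(4s).$$
In case (ii), choose $s$ so large that $\mathcal Y=\operatorname{span}\{\operatorname{ad}_{f_1}^lf_i:\ j\le l\le s\}$ is curved, and put $\sigma=h$ and $\nu=3/(js)$.

**Lemma 7 (Moderate displacements)** *In cases (i)–(iii) there is $\rho_*>0$ such that the following holds. For every $Y$ in a bounded subset of $\mathcal Y$ and every $\varepsilon\in[\sigma^3,\sigma]$, some word $g$ of duration $O(h^\nu)$ satisfies*
$$\|\hat g-\varepsilon Y\|_{\rho_*}\le Ch^\nu\varepsilon .$$
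*In case (ii) the word is balanced.*

**Proof.** Under composition, displacements of size $O(\varepsilon)$ add up to an error $O(\varepsilon^2)$. Under inversion they change sign up to the same error. It therefore suffices to treat $Y=yX$, where $X$ is a single bracket and $0\le y\le C$.

In cases (i) and (iii), let $X$ have length $l\le s$, and let $\tau$ be the largest multiple of $h$ not above $(y\varepsilon)^{1/l}$. The maps $\exp(\tau f_i)$ are words. By Lemma 13, their iterated commutator corresponding to $X$ has displacement $\tau^lX+O(\tau^{l+1})$. Its duration is $O(\tau)=O(h^\nu)$, and $|\tau^l-y\varepsilon|\le Ch\le Ch^{1/4}\varepsilon$.

In case (ii), let $X=\operatorname{ad}_{f_1}^lf_i$ and $q=\lceil H^{-1/2}\rceil$. The word $(g_1^{-1}g_i)^q$ has displacement $qh(f_i-f_1)+O(q^2h^2)$. The number $\tau_0=(\varepsilon/(qh))^{1/l}$ satisfies
$$(H/2)^{1/2}\le h^{3/j}\le\tau_0\le H^{1/(2s)} .$$
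Let $\tau$ be the largest multiple of $H$ not above $y^{1/l}\tau_0$. Taking the commutator with $\exp(\tau f_1)=g_1^{\tau/H}$ a total of $l$ times gives the displacement $qh\tau^l(X+O(\tau+qh))$. Here $|qh\tau^l-y\varepsilon|\le C\varepsilon H/\tau_0\le C\varepsilon H^{1/2}$. The duration is $O(qH+\tau)=O(h^\nu)$. ∎

Let $\mathcal E$ be the set of the $2d$ signed coordinate vectors of $\mathbb R^d$. In case (iv) put $\nu=1/(201n)$.

**Theorem 8 (Displacements on all scales)** *Under Assumption 4 there are vectors $\xi_e$ with $\Lambda\xi_e=e$ for $e\in\mathcal E$, and for every $\theta\in(0,1]$ a constant $B\ge1$, with the following property. Let $K=h^{-\mu}$ with $0<\mu\le\nu/(4B)$, and let $h$ be small. For every $e\in\mathcal E$ and every $\varepsilon\in[\exp(-K),h]$, there is a balanced word $g$ of duration at most $K^Bh^\nu$ with*
$$\|\hat g-\varepsilon\xi_e\|_{K^{-B}}\le\theta\varepsilon . \tag{2}$$

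**Proof.** Steps 1–3 treat cases (i)–(iii), and steps 4–7 treat case (iv).

**1. The scales.** Let $J\ge0$ be minimal with $\varepsilon_0:=(\varepsilon\sigma)^{2^{-J}}/\sigma\ge\sigma^3$. Then $\varepsilon_0\le\sigma$, and the recursion $\varepsilon_{k+1}=\sigma\varepsilon_k^2$ ends with $\varepsilon_J=\varepsilon$. Taking logarithms gives $2^J\le K$. Any constant raised to the power $J+1$ is therefore at most $K^B$, if $B$ is large enough. In cases (i) and (iii) we have $J\ge1$, because $h<\sigma^3$.

**2. Cases (i) and (ii).** Take $v$ and $W$ from Definition 3, and choose $\xi_e\in W$. Put $v_k=v$ for $k<J$ and $v_J=\xi_e$. For a small constant $\kappa$ and $\rho_k=\kappa^k\rho_0$, we construct words $G_k$ with
$$\|\hat G_k-\hat G_k(x_0)\|_{\rho_k}\le\tfrac\theta2\varepsilon_k,\qquad|\hat G_k(x_0)-\varepsilon_kv_k|\le\theta_k\varepsilon_k,\qquad\theta_k\le\tfrac\theta2 . \tag{3}$$
For large $B$ we have $\rho_k\ge K^{-B}\ge h^{\nu/4}$. Lemma 7, applied to a field with value $v_0$ at $x_0$, gives $G_0$ with $\theta_0=O(h^\nu)$, provided the constant $\rho_0$ is small.

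Suppose $G=G_k$ is given, and write $\rho=\rho_k$. Choose $Y\in\mathcal Y$ with $Y(x_0)=0$, $DY(x_0)=0$ and $D^2Y(x_0)(v,v)=v_{k+1}$. Only finitely many such fields are needed. Let $F$ be the word of Lemma 7 for $Y$ at scale $\sigma$, and set
$$G_{k+1}=\{G,\{G,F\}\}.$$
We have $\|\hat G\|_\rho\le2\varepsilon_k$, $\|Y\|_\rho\le C\rho^2$ and $\|\hat F\|_\rho\le C\sigma\rho^2$. Recall that $\varepsilon_k\le\sigma\le h^\nu$. By Lemma 13, on the ball of radius $\rho/2$ the displacement of $\{G,F\}$ is $O(\varepsilon_k\sigma\rho)$, and it differs from $\sigma[\hat G,Y]$ by $O(\varepsilon_k\sigma h^\nu/\rho)$. A second application gives
$$\|\hat G_{k+1}-\sigma[\hat G,[\hat G,Y]]\|_{\rho/4}\le C\varepsilon_{k+1}h^\nu/\rho^2,\qquad\|\hat G_{k+1}\|_{\rho/4}\le C\varepsilon_{k+1}. \tag{4}$$
The constant does not depend on $k$, $\kappa$ or $B$. By Cauchy's estimate, the second inequality in (4) gives the first part of (3) for $k+1$, if $\kappa$ is small.

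Since $Y$ vanishes to second order at $x_0$,
$$[\hat G,[\hat G,Y]](x_0)=D^2Y(x_0)\big(\hat G(x_0),\hat G(x_0)\big).$$
No derivative of $\hat G$ appears here, and this is what allows the iteration. We may take $\theta_{k+1}=C(\theta_k+K^{2B}h^\nu)$. For large $B$ this yields $\theta_k\le K^{3B}h^\nu\le h^{\nu/4}$ for all $k\le J$, which closes the induction.

The word $G_J$ is balanced and satisfies (2). Its duration is $O(10^Jh^\nu)$.

**3. Case (iii).** Here $\mathfrak g$ is finite-dimensional. By the Baker–Campbell–Hausdorff formula, a word of small duration equals $\exp(Z)$ for a small $Z\in\mathfrak g$, and its displacement is $Z+O(|Z|^2)$. The words of Lemma 7 thus have the form $\exp(\varepsilon(Y+O(h^\nu)))$.

We claim that for $k\le J$, and for $X$ in a fixed bounded subset of $\mathfrak p$ containing a basis $X_1,\dots,X_p$, some word equals $\exp(\varepsilon_k(X+O(h^\nu)))$. For $k=0$ this is Lemma 7. Suppose that words $G_a=\exp(\varepsilon_kX_a')$ with $X_a'=X_a+O(h^\nu)$ are given. The linear map
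$$(Y_{ab})\in\mathfrak p^{p\times p}\ \mapsto\ \sum_{a,b}[X_a',[X_b',Y_{ab}]]$$
has values in $\mathfrak p$, since $\mathfrak p$ is an ideal. For $X_a'=X_a$ it is onto, since $\mathfrak p=[\mathfrak p,[\mathfrak p,\mathfrak p]]$. It therefore has a uniformly bounded right inverse for $X_a'$ near $X_a$.

Choose a bounded preimage $(Y_{ab})$ of $X$, and let $F_{ab}$ be the words of Lemma 7 for $Y_{ab}$ at scale $\sigma$. The product of all $\{G_a,\{G_b,F_{ab}\}\}$ equals $\exp(\varepsilon_{k+1}(X+O(h^\nu)))$. The error constant does not grow with $k$, because we solved the equation with the actual $X_a'$. The bound on the duration grows by a factor of at most $10p^2$. Finally, take $k=J$ and $X\in\mathfrak p$ with $\Lambda X(x_0)=e$, and put $\xi_e=X(x_0)$.

**4. Case (iv): polynomial scales.** By regularity, $\Lambda$ maps the $A$-invariant span of all $A^l(b_i-b_1)$ onto $\mathbb R^d$. Choose $\xi_e$ in this span. The words below are translations, so their displacements add. After replacing $\theta$ by $\theta/m$, it suffices to treat a vector $\xi$ in the cyclic subspace of one $b=b_i-b_1$. Restrict $A$ to this subspace, of dimension $n'\le n$, and write $\varepsilon=N^{-k}$.

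Let $k\le100n$. As $A$ is invertible, $\xi$ is a combination of the $A^{l-1}b$ with $200n\le l<201n$. Up to sign these are brackets of length $l$. Since $N^{-1/2}\le\varepsilon^{1/l}\le h^\nu$, the first construction in the proof of Lemma 7 has duration $O(h^\nu)$ and relative error $O(h\varepsilon^{-1/l}+\varepsilon^{1/l})=o(1)$.

From now on $100n<k\le K\le N^{1/100}$.

**5. Transference.** Let $S=\exp(hA)$ and $u=\int_0^h\exp(tA)b\,dt$. The word $g_1^l(g_ig_1^{-1})g_1^{-l}$ is the translation by $S^lu$. For an integer polynomial $P$, Horner's scheme therefore writes the translation by $P(S)u$ as a balanced word of length at most $2\deg P+2|P|_1$. Norms of polynomials refer to their coefficient vectors.

Since $h^{-l-1}(S-I)^lu\to A^lb$, the matrix $(u,Su,\dots,S^{n'-1}u)$ has an inverse of norm $O(N^n)$. Hence a real polynomial $P^\circ$ of degree less than $n'$, with $|P^\circ|_2\le1$, satisfies $P^\circ(S)u=\varepsilon\xi$.

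Let $\ell=\lceil N^{1/10}\rceil$. Give the real polynomials of degree less than $\ell$ the Euclidean norm
$$\|P\|^2=N^{-1}|P|_2^2+\ell(\theta\varepsilon)^{-2}|P(S)u|^2 .$$
An integer polynomial with $\|P-P^\circ\|\le\sqrt\ell$ yields a word of duration $O(N^{-2/5})$ that satisfies (2) for $\xi$.

Suppose there is none. Theorem 14 in the appendix gives an integer vector $a=(a_0,\dots,a_{\ell-1})$ of dual norm at most $\sqrt\ell$ with $|a\cdot P^\circ|\ge1/6$. The bound on the dual norm gives a representation
$$a_l=\zeta^\top S^lu+\eta_l,\qquad|\eta|_2\le\sqrt{\ell/N}\le N^{-2/5},\qquad|\zeta|\le\ell/(\theta\varepsilon).$$
From $|a\cdot P^\circ|\ge1/6$ we get $|\zeta|\ge N^k/C$. Let a polynomial $R=\sum R_pX^p$ act on $a$ by $(Ra)_l=\sum_pR_pa_{l+p}$. Then
$$|(Ra)_l-\zeta^\top R(S)S^lu|\le|R|_1N^{-2/5},\qquad0\le l<\ell-\deg R. \tag{5}$$
In particular, an integer polynomial with $|R|_1\le N^{1/3}$ and $\|R(S)\|\le\varepsilon^2$ annihilates $a$, because the integers $(Ra)_l$ have modulus less than one.

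**6. A cyclotomic recurrence.** The matrices $R(S)$ lie in a space of dimension at most $n$. Apply the pigeonhole principle to the polynomials of degree at most $D_0=\lceil12nk\rceil$ with integer coefficients in $[0,N^{1/4}]$. There are at least $N^{3nk}$ of them, while $O(N^{(2k+1/3)n})$ sets of diameter $\varepsilon^2$ cover their values at $S$. The difference of two of them is a nonzero annihilator $R_0$.

Next let $k'=\lceil4k\rceil$ and $D_1=k'^3$. There are $2^{D_1+1}>(D_1+2)^{k'^2}$ polynomials of degree at most $D_1$ with coefficients in $\{0,1\}$, so two of them have the same derivatives of order less than $k'$ at $1$. Their difference, divided by a power of $X$, is a polynomial $R_1$ with coefficients in $\{0,\pm1\}$ such that $(X-1)^{k'}$ divides $R_1$ and $R_1(0)\ne0$. For $1\le t\le D_1+1$, Taylor expansion gives
$$\|R_1(S^t)\|\le(D_1+1)(D_1th\|A\|)^{k'}\le\varepsilon^2 .$$
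Thus all the $R_1(X^t)$ annihilate $a$.

Let $G$ be the monic greatest common divisor of $R_0$ and these polynomials. Bézout's identity expresses $G$ as a sum of multiples of them, each of degree at most $D_0+D_1(D_1+1)\le\ell/2$. Hence $(Ga)_l=0$ for $l<\ell/2$. If $G(\lambda)=0$, then $\lambda\neq0$ and $\lambda,\dots,\lambda^{D_1+1}$ are roots of $R_1$. Two of them coincide, so $\lambda$ is a root of unity. Thus $G$ is a product of cyclotomic polynomials, of degree at most $D_0$.

**7. Contradiction.** Remove all factors $X-1$ from $G$ to obtain $\tilde G$. Let $q\ge0$ be minimal such that $(X-1)^q\tilde Ga$ vanishes for $l<\ell/2$. Then $q+\deg\tilde G\le D_0$. The roots of $\tilde G$ have order at most $2D_0^2$, so their distance from $1$ is at least $D_0^{-2}$. Therefore
$$\tilde G(S)=\tilde G(1)(I+O(D_0^3h)),\qquad1\le|\tilde G(1)|\le2^{D_0}.$$
Put $t=\lceil N^{1/20}\rceil$. Since $A$ is invertible, $\|(S^t-I)^{\pm1}\|\le C(th)^{\pm1}$.

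The polynomial $R=(X^t-1)^q\tilde G$ has $|R|_1\le2^{D_0}$, and $(Ra)_l=0$ for $l<n'$. So (5) gives
$$|\zeta|(th)^q\le C^{D_0}N^n. \tag{6}$$
For any fixed $C$ and large $N$ we have $C^{D_0}N^n\le N^{k/50}$. Together with $|\zeta|\ge N^k/C$ and $th\ge1/N$, this implies $q-1\ge k/2$.

By minimality of $q$, the sequence $(X-1)^{q-1}\tilde Ga$ is a nonzero integer constant for $l<\ell/2$. The first entry of $(X^t-1)^{q-1}\tilde Ga$ therefore has modulus at least $t^{q-1}$. Now (5), (6) and $|u|\le Ch$ give
$$N^{k/40}\le t^{q-1}\le C^{D_0}|\zeta|(th)^{q-1}|u|+2^{D_0}\le N^{k/50},$$
which is false. ∎

### 3.4 Removing the backward steps

The words of Theorem 8 run the system backwards half of the time. We now show that every balanced word is, up to a tiny error, the difference between two forward words. No bracket condition is needed for this.

**Lemma 9 (Forward realization)** *There are $c,C>0$ with the following property. Let $g$ be a balanced word of length $\ell\ge1$, let $0<\delta\le1/2$, and let $x\in\mathbb R^n$ satisfy $|x-x_0|+\delta+H\ell\log(1/\delta)\le c$. Then there are two forward words of the same length, at most $C\ell\log(1/\delta)$, that map $x$ to points $p$ and $p'$ with*
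$$|p'-g(p)|\le6\delta .$$

**Proof.** Choose $C_1$ such that, near $x_0$, the letters and their inverses have Lipschitz constants and Jacobian determinants at most $\exp(C_1H)$. For small $c$, all points below stay in this neighborhood, and $\exp(C_1Ht)\le2$ for all lengths $t$ that occur.

Let $A_t$ be the open $\delta\exp(C_1Ht)$-neighborhood of the set of images of $x$ under forward words of length $t$. Then $g_i(A_t)\subset A_{t+1}$. The numbers $U_t=\exp(C_1Ht)\operatorname{vol}A_t$ are nondecreasing, and
$$\operatorname{vol}\big(A_{t+1}\setminus g_i(A_t)\big)\le U_{t+1}-U_t. \tag{7}$$

Let $u_q$ be the number of letters minus the number of inverses among the first $q$ entries of $g$ to be applied. Thus $u_\ell=0$. Take $t\ge\ell$ and $a\in A_t$, and follow the successive images $a=a_0,a_1,\dots,a_\ell=g(a)$.

The property $a_q\in A_{t+u_q}$ can be lost only at an inverse letter $g_i^{-1}$, and only if $a_{q-1}\in A_{t+u_q+1}\setminus g_i(A_{t+u_q})$. Suppose that $g(A_t)\cap A_t=\emptyset$. Then it is lost for every $a\in A_t$. Pulling the exceptional sets back to $A_t$ and using (7), we get
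$$U_t\le4\sum_q\big(U_{t+u_q+1}-U_{t+u_q}\big),$$
where the sum runs over the positions of the inverse letters.

If this holds for $t=t_0,\dots,t_0+8\ell-1$, summation over $t$ gives $8\ell U_{t_0}\le4\ell U_{t_0+9\ell}$. So $U$ doubles within $9\ell$ steps. Since $\delta^n/C\le U_t\le C$, it can double only $O(\log(1/\delta))$ times.

Hence there are $t\le C\ell\log(1/\delta)$ and $a\in A_t$ with $g(a)\in A_t$. Choose images $p,p'$ of $x$ under forward words of length $t$ with $|p-a|\le2\delta$ and $|p'-g(a)|\le2\delta$. The Lipschitz constant of $g$ is at most $2$, and the claim follows. ∎

### 3.5 Bounds

We can now combine these results.

**Theorem 10 (Stretched exponential feasibility)** *Let the $f_i$ be real analytic, let $\alpha^*$ be feasible and regular for (RC), and let Assumption 4 hold with exponent $\gamma$. Then there are $\mu,C,N_0>0$ such that for every $N\ge N_0$ some grid control $w$ satisfies the inequalities (1c) exactly, and*
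$$|r(x[w](T))|\le\exp(-N^\mu),\qquad|\Phi(w)-\Phi(\alpha^*)|+\|x[w]-x^*\|_\infty\le Ch^\gamma .$$
*In particular, $\Phi(w)\le\Phi^{\rm RC}+Ch^\gamma$ if $\alpha^*$ is optimal.*

**Proof.** We build a window of two-way choices and then use them like the digits of an expansion.

**1. Parameters.** Put
$$\theta=\min\{1,(10\sqrt d\,\|\Lambda\|)^{-1}\},\qquad Q=\max\{C_0,16\sqrt d\},\qquad M=\lceil Q\sqrt d\,\rceil .$$
Take $B$ from Theorem 8, and set $\mu'=\nu/(5(B+3))$ and $K=h^{-\mu'}$. We use all scales $\varepsilon=h,h/2,h/4,\dots$ that are at least $\exp(-K)$. Each scale gets $M$ *rounds*, and each round gets one *slot* for every $e\in\mathcal E$. There are $O(K)$ slots. We order them in time with the finest scale first.

**2. Filling the slots.** Start at time $0$ in $x_0$. Suppose the state $x$ has been reached and the next slot has data $(\varepsilon,e)$. Apply Lemma 9 at $x$ to the word of Theorem 8, with $\delta=\theta\varepsilon/6$. Call the forward word leading to $p$ the *default*, and the one leading to $p'$ the *alternative*. Continue from $p$.

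Each slot has duration $O(K^{B+1}h^\nu)$, so the whole window has length
$$\tau\le K^{B+3}h^\nu=h^{4\nu/5}.$$
All states in the window are thus within $Ch^{4\nu/5}\le K^{-B}$ of $x_0$. This justifies each application of Lemma 9, and (2) gives
$$|p'-p-\varepsilon\xi_e|\le2\theta\varepsilon. \tag{8}$$

**3. Completion.** Every choice of defaults and alternatives is $h^\gamma$-close on the window. In cases (i), (iii) and (iv) this holds because $\tau\le h^\gamma$. In case (ii) the window lies in the initial arc, and at most $1/H$ cells differ from mode 1. The deviation is then at most $h/H\le h^\gamma$.

Extend the default window by Lemma 6. The residual $R=r(x(T))$ satisfies $|R|\le Qh$. By Lemmas 5 and 6, the inequalities (1c) and the bounds on state and objective hold however the slots are chosen afterwards.

**4. Effect of an exchange.** Replace the default of one slot by its alternative, while all earlier slots carry their defaults. The state at the end of that slot moves from $p$ to $p'$. By Lemma 5, the derivative of the residual with respect to this state is $\Lambda+o(1)$. This holds uniformly on the segment from $p$ to $p'$ and for all choices in the later slots. By (8), the residual changes by $\varepsilon e'$ with
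$$|e'-e|\le\frac1{4\sqrt d}.$$

**5. Choosing the digits.** Go through the rounds backwards in time, hence from coarse to fine. In each round we exchange at most one slot, so step 4 always applies.

Suppose that $|R|\le Q\varepsilon$ on entering scale $\varepsilon$. If $|R|\le Q\varepsilon/2$ at the start of a round, do nothing. Otherwise choose $e\in\mathcal E$ with $e\cdot R\le-|R|/\sqrt d$ and exchange its slot. Since $|R|>8\sqrt d\,\varepsilon$,
$$|R+\varepsilon e'|^2\le|R|^2-\frac{3\varepsilon|R|}{2\sqrt d}+4\varepsilon^2\le\Big(|R|-\frac{\varepsilon}{2\sqrt d}\Big)^2 .$$
After $M$ rounds we therefore have $|R|\le Q\varepsilon/2$, as required for the next scale. At the end $|R|\le Q\exp(-K)$. This proves the theorem with $\mu=\mu'/2$. ∎

## 4 Extensions and limits

Analyticity is used only near $x_0$ and during the initial window. The rest of the horizon enters through Lemmas 5 and 6, whose proofs also work for finitely many stages with $C^2$ right hand sides. Theorem 10 thus holds for multistage problems with fixed stage times, if the first stage is analytic and satisfies (i), (ii) or (iii). This includes fixed piecewise constant values of the continuous controls.

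**Proposition 11 (Genericity)** *Let $m\ge2$, $j\ge1$ and $q=n\binom{n+2}2$. Outside a proper algebraic subset of the finite jets of $(f_1,f_2)$ at $x_0$, the span of the fields $\operatorname{ad}_{f_1}^lf_2$, $j\le l<j+q$, realizes every second order Taylor polynomial at $x_0$.*

**Proof.** The condition says that a determinant, which is polynomial in a finite jet, does not vanish. One example therefore suffices. Translate $x_0$ to $(1,\dots,1)$ and let $f_1=\sum_a\lambda_ax_a\partial_a$ with rationally independent $\lambda_a$. The $q$ fields $x_a^4x^\beta\partial_a$ with $|\beta|\le2$ have independent second order jets at $x_0$. They are eigenvectors of $\operatorname{ad}_{f_1}$ with the distinct nonzero eigenvalues $\lambda\cdot\beta+3\lambda_a$. Let $f_2$ be their sum, and use the Vandermonde determinant. ∎

Generic systems thus satisfy (i). If $\alpha^*$ starts with a binary arc, they satisfy (ii) for every $j$ after renumbering the modes, so every $\gamma<1$ is possible.

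An exponent $\gamma>1$ is impossible in general. On an arc where $\alpha^*$ is constant and $\dot x^*$ differs from every $f_i(x^*)$, any grid control has a state error of order at least $h$.

**Proposition 12 (Limits of the residual)**

*(a) For almost every $y\in\mathbb R^d$ and all large $N$, every grid control has $|r(x(T))-y|\ge(N^2m^N)^{-1/d}$.*

*(b) Let $f_i=Ax+b_i$ with $A$ singular. For almost every $y\in\mathbb R^n$ and all large $N$, every grid control has $|x(T)-y|\ge N^{-m-2}$.*

*(c) Let $\eta(N)>0$ decay faster than every power of $N$. There is an analytic problem with $d=1$ and a regular feasible control such that brackets $X$ of every length satisfy $\Lambda X(x_0)\ne0$, but for infinitely many $N$ every grid control has residual at least $\eta(N)$.*

**Proof.** Part (a) follows from the Borel–Cantelli lemma, since there are $m^N$ grid controls. In (b), take a unit vector $\pi$ with $\pi^\top A=0$. Then $\pi^\top x(T)$ depends only on the number of cells given to each mode. It takes at most $(N+1)^m$ values, and Borel–Cantelli applies again.

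For (c), let $T=1$, $x_0=0$, $f_1=\partial_1$ and $f_2=\partial_1+G'(x_1)\partial_2$. Here $G(t)=\sum_{k\ge1}2^{-p_k}t^k$ with strictly increasing integers $p_k\ge k^2$. Impose $x_2(1)=G(1)/2$. The control $\alpha^*=(\frac12,\frac12)$ is feasible and regular. For $k\ge2$, the bracket $\operatorname{ad}_{f_1}^{k-1}f_2=G^{(k)}\partial_2$ does not vanish at $0$.

If $G$ is truncated at degree $k$ and $N$ is odd, every residual is an odd multiple of $2^{-p_k-1}N^{-k}$. The tail of $G$ changes the residual by at most $2^{-p_{k+1}}$. Choose an odd $N_k>k$ with $\eta(N_k)\le2^{-p_k-2}N_k^{-k}$, and then $p_{k+1}$ with $2^{-p_{k+1}}\le2^{-p_k-2}N_k^{-k}$. ∎

By (a), Theorem 10 cannot hold in general with $\mu>1$. By (b), invertibility cannot be dropped in (iv) when the whole terminal state is prescribed. By (c), a rank condition on the values of the brackets, even of all lengths, cannot replace Assumption 4.

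## 5 Stopping a subway train

We return to the question of the introduction, using a smooth simplification of the subway model in [20]. Let $x_1$ be the position and $x_2$ the velocity. The three modes are $f_i=x_2\partial_1+\varphi_i(x_2)\partial_2$ with
$$\varphi_1=a,\qquad\varphi_2=-(k_0+k_1x_2+k_2x_2^2),\qquad\varphi_3=-b,$$
where $a,b,k_2>0$. They describe acceleration, coasting and braking. The train starts at $x_0=(0,0)$ and must reach $(S,0)$ at the fixed time $T$. There are no inequality constraints.

The span of the $f_i$ contains $\partial_2$, $x_2\partial_1$ and $\varphi_2\partial_2$. Their brackets are $\partial_1$, $\varphi_2'\partial_2$ and $\varphi_2\partial_1$, up to sign. Since $k_2\ne0$, the space $\mathfrak g_2$ contains $x_2^2\partial_1$ and $x_2^2\partial_2$. It is therefore curved, with $v=(0,1)$ and $W=\mathbb R^2$.

Suppose a feasible relaxed ride has a coasting arc on which $-b<\varphi_2(x_2^*)<a$. On this arc the acceleration can be varied in both directions, and the linearized system is controllable. The ride is thus regular. By Theorem 10, the train can meet position and velocity up to $\exp(-N^\mu)$, at an extra cost of $O(N^{-1/10})$. If instead $k_1=k_2=0$, the final velocity takes at most $(N+1)^2$ values.

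Condition (i) also holds for the Lotka–Volterra fishing dynamics of [19]. Being curved does not depend on the coordinates, and in logarithmic coordinates $(p,q)$ we have
$$f_1=(1-\mathrm e^q)\partial_p+(\mathrm e^p-1)\partial_q,\qquad f_1-f_2=c_1\partial_p+c_2\partial_q,$$
with distinct positive $c_1,c_2$. Put $X_{a,b}=\mathrm e^{ap+bq}(a\partial_q-b\partial_p)$. Bracketing $f_1$ once and twice with $f_1-f_2$ shows that $X_{1,0},X_{0,1}\in\mathfrak g$. From
$$[X_{a,b},X_{a',b'}]=(ab'-a'b)X_{a+a',b+b'}$$
we obtain all $X_{a,b}$ with $a,b\ge1$. Hence $\mathfrak g$ realizes every finite jet of a Hamiltonian field at the initial point $(p_0,q_0)$. The Hamiltonians $(p-p_0)^3$ and $(p-p_0)^2(q-q_0)$ give $W=\mathbb R^2$ for $v=\partial_p$.

## 6 Summary

For analytic MIOCPs with a fixed initial state, a regular relaxed solution and modes that satisfy Assumption 4, we have shown the following.

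- Every sufficiently fine equidistant grid carries a binary control that satisfies the inequalities exactly and the terminal equations up to $\exp(-N^\mu)$. The bound of [18] for both is $O(1/N)$.
- The same control is within $O(h^\gamma)$ of the relaxed objective value. For generic dynamics and an initial binary arc, $\gamma$ can be any number below one.
- Without a condition of this kind, no fixed rate beyond all powers of $h$ can be guaranteed, even for analytic data with nonvanishing brackets of every length.

Three questions remain open. Our exponent $\mu$ is small, whereas counting excludes only $\mu>1$. Assumption 4 is sufficient, but we do not characterize all systems for which the conclusion holds. Finally, Lemma 9 proves that two suitable forward words exist but gives no efficient way to find them.

## 7 Appendix

**Lemma 13 (Commutators, compare [9])** *There are $c,C>0$, depending only on $n$, with the following property. Holomorphic fields satisfy $\|[X,Y]\|_{\rho/2}\le C\|X\|_\rho\|Y\|_\rho/\rho$. If holomorphic maps $g,g'$ have $a=\|\hat g\|_\rho\le c\rho$ and $b=\|\hat g'\|_\rho\le c\rho$, then*
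$$\|\{g,g'\}-\mathrm{id}-[\hat g,\hat g']\|_{\rho/2}\le Cab(a+b)/\rho^2 .$$

**Proof.** The first bound is Cauchy's estimate. Taylor expansion and Cauchy's estimates give
$$g'g(x)-gg'(x)=[\hat g,\hat g'](x)+O(ab(a+b)/\rho^2)$$
on the ball of radius $\rho/2$. The map $(gg')^{-1}$ is defined on the ball of radius $2\rho/3$ and has derivative $I+O((a+b)/\rho)$ there. Apply it to the two points $g'g(x)$ and $gg'(x)$. ∎

**Theorem 14 (Transference, after Banaszczyk [1])** *Let $\Gamma$ be a lattice of full rank in a Euclidean space of dimension $\ell\ge2$. If $\operatorname{dist}(x,\Gamma)>\sqrt\ell$, then the dual lattice $\Gamma^*$ contains a vector $y$ with $|y|\le\sqrt\ell$ and $|\langle x,y\rangle|\ge1/6$.*

**Proof.** Write $\omega(A)=\sum_{y\in A}\exp(-\pi|y|^2)$. By [1, Lemma 1.5], for any lattice $\Gamma$ and any $x$, the points of $\Gamma+x$ of norm greater than $\sqrt\ell$ have total weight at most $2\cdot5^{-\ell}\omega(\Gamma)$. Together with Poisson summation this gives
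$$\frac1{\omega(\Gamma^*)}\sum_{y\in\Gamma^*}\exp(-\pi|y|^2)\cos(2\pi\langle x,y\rangle)=\frac{\omega(\Gamma+x)}{\omega(\Gamma)}\le2\cdot5^{-\ell}.$$
If the assertion failed, the same tail bound for $\Gamma^*$ would make the left side at least $\frac12-3\cdot5^{-\ell}$. This is a contradiction. ∎
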